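# Add, Then Rescale: A Short Convergence Proof for Randomized Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Frank-Wolfe (FW) method when each iteration examines only $R$ random elements out of $\widetilde N$. Thekumparampil et al. (2024) show that it minimizes a logarithmically homogeneous self-concordant barrier to accuracy $\varepsilon$ in $O(\rho/\varepsilon)$ iterations, where $\rho=\max\{1,\widetilde N/R\}$. Their argument defers to the two-regime analysis of Zhao and Freund. We prove the theorem from the definitions, using two short propositions and one integral, with no case analysis. The resulting bound has a smaller leading constant and is only logarithmic in the initial gap. We also show by example that one term in the explicit count of Thekumparampil et al. is wrong. We prove that count with the term deleted, and as printed whenever $\varepsilon\le 1/(15\rho)$.

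## 1 Introduction

Optimal design asks which measurements are most informative about an unknown parameter. When people rank $K$ out of $N$ items, there are $\binom NK$ possible measurements, far too many to scan in every iteration of a solver. Thekumparampil et al. [7] therefore compute a D-optimal design with `DopeWolfe`, an FW method that scans a random sample. Their main theorem (Theorem 3, made explicit in their Theorem 7) gives its convergence rate for every logarithmically homogeneous self-concordant barrier (LHSCB).

The difficulty is that a barrier has unbounded curvature. The existing proof bounds it along the direction $v-y$, from the iterate $y$ to the selected point $v$, by a model that is valid only near $y$. We instead write the update as $(y+sv)/(1+s)$, so that it first adds $sv$ and then rescales. The addition never leaves the cone on which the barrier is defined, and it obeys a simple global bound. The effect of rescaling is given exactly by homogeneity.

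Our contributions are these.

**(1)** We derive one descent inequality that holds at every iterate and is convex in the optimality gap (Section 3).

**(2)** We deduce the main theorem of [7] under the same hypotheses, in expectation and with high probability (Theorem 3). Section 3 and Appendix B.1 contain the whole proof, which invokes no earlier result on FW methods or self-concordance.

**(3)** We recover the guarantee for `DopeWolfe`, allowing for its inexact line search (Corollary 4).

**(4)** We show that the order $\rho/\varepsilon$ is attained, and we correct the explicit count in [7] (Section 4.2).

**Related work:** The closest analysis, and the simplest that we know for this problem class, is that of Zhao and Freund [10], which [7] combines with the sampling argument of Kerdreux et al. [3]. We keep the sampling argument and replace the rest. The replacement follows Khachiyan's plan for rank-one designs [4], with an inequality of Nesterov and Nemirovskii [5] in place of his determinant identity. Appendix A compares the proofs and credits each ingredient.

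Section 2 defines the problem and the algorithm. Section 3 analyzes one step, Section 4 states the rates, and Section 5 concludes. The rates are proved in Appendix B.

## 2 Setting

We write $(x)_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. Let $\mathcal K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. A convex, three times differentiable function $f:\operatorname{int}\mathcal K\to\mathbb R$ is a *$\theta$-LHSCB*, where $\theta\ge1$, if it tends to $+\infty$ at the boundary of $\mathcal K$ and

$$f(\lambda u)=f(u)-\theta\ln\lambda, \tag{1}$$

$$\big|D^3f(u)[w,w,w]\big|\le 2\big(D^2f(u)[w,w]\big)^{3/2} \tag{2}$$

for all $u\in\operatorname{int}\mathcal K$, $w\in\mathbb R^m$ and $\lambda>0$. We set $f=+\infty$ on the boundary.

Let $\mathcal V$ be a set of $\widetilde N$ vectors, let $\mathcal Y=\operatorname{conv}\mathcal V$, and let $\mathcal A$ be a linear map with $\mathcal A(\mathcal Y)\subseteq\mathcal K$. The problem is

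$$\min_{y\in\mathcal Y}F(y),\qquad F(y)=f(\mathcal Ay).$$

The function $F:\mathcal Y\to(-\infty,+\infty]$ is continuous, so it has a minimizer $y_*$, and the line search below has a solution.

> **Algorithm 1: Randomized FW method [3, 7]**
>
> **Input:** sample size $R$, and $y_0\in\mathcal Y$ with $\mathcal Ay_0\in\operatorname{int}\mathcal K$.
>
> For $t=0,1,\dots$:
>
> 1. Draw a fresh uniformly random subset $\mathcal R_t\subseteq\mathcal V$ of size $\min\{R,\widetilde N\}$.
> 2. Choose $v_t\in\arg\min_{v\in\mathcal R_t}\langle\nabla F(y_t),v\rangle$.
> 3. Choose $\alpha_t\in\arg\min_{\alpha\in[0,1]}F((1-\alpha)y_t+\alpha v_t)$.
> 4. Set $y_{t+1}=(1-\alpha_t)y_t+\alpha_tv_t$.

Ties may be broken by any rule based on the history so far. Each element of $\mathcal V$ is sampled with probability $1/\rho$, where $\rho=\max\{1,\widetilde N/R\}$. The *gap* is $\delta_t=F(y_t)-F(y_*)$. It never increases, because $\alpha=0$ is allowed. In particular, $\mathcal Ay_t\in\operatorname{int}\mathcal K$ for all $t$.

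## 3 One Step of the Frank-Wolfe Method

### 3.1 Adding an Element of the Cone

We first show that $e^{-f}$ lies above its tangent in every direction of the cone.

**Proposition 1.** *For all $u\in\operatorname{int}\mathcal K$ and $w\in\mathcal K$,*

$$e^{-f(u+w)}\ge e^{-f(u)}\big(1-\langle\nabla f(u),w\rangle\big).$$

*Proof.* Both sides are continuous in $w\in\mathcal K$, so we may assume $w\in\operatorname{int}\mathcal K$. Let $\phi(s)=f(u+sw)$ for $s\ge0$. By (1), $Df$ and $D^2f$ are homogeneous of degrees $-1$ and $-2$. Hence

$$\phi'(s)=s^{-1}Df(w+u/s)[w]\quad\text{and}\quad\phi''(s)=s^{-2}D^2f(w+u/s)[w,w]$$

tend to $0$ as $s\to\infty$. By (2), for every $\eta>0$,

$$\Big(\phi'+\sqrt{\phi''+\eta}\Big)'=\phi''+\frac{\phi'''}{2\sqrt{\phi''+\eta}}\ge0.$$

Letting $\eta\to0$ shows that $\phi'+\sqrt{\phi''}$ is nondecreasing. Its limit is $0$, so $\sqrt{\phi''}\le-\phi'$. Therefore $(e^{-\phi})''=(\phi'^2-\phi'')e^{-\phi}\ge0$, and convexity gives $e^{-\phi(1)}\ge e^{-\phi(0)}(1-\phi'(0))$. ∎

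For $f=-\ln\det$, this is the familiar bound $\det(I+W)\ge1+\operatorname{tr}W$ for positive semidefinite $W$. Self-concordance is not used again.

### 3.2 Descent Inequality

The progress of one step is measured by

$$\psi(\delta)=\frac{\delta^2}{\theta(\delta+2\theta)},\qquad\delta\ge0.$$

**Proposition 2.** *Let $y\in\mathcal Y$ have finite gap $\delta=F(y)-F(y_*)$, and let $v$ minimize $\langle\nabla F(y),\cdot\rangle$ over $\mathcal V$. Then*

$$\min_{\alpha\in[0,1]}F((1-\alpha)y+\alpha v)\le F(y)-\psi(\delta).$$

*Proof.* Write $u=\mathcal Ay$, $w=\mathcal Av$, $u_*=\mathcal Ay_*$, $x=\delta/\theta$ and $a=-\langle\nabla f(u),w\rangle$. Since $y_*\in\operatorname{conv}\mathcal V$, the choice of $v$ gives $\langle\nabla f(u),u_*\rangle\ge-a$.

By (1), $f(e^{-x}u_*)=f(u)$. Differentiating (1) at $\lambda=1$ gives $\langle\nabla f(u),u\rangle=-\theta$. Convexity of $f$ now yields

$$0\ge\langle\nabla f(u),e^{-x}u_*-u\rangle\ge\theta-e^{-x}a,\qquad\text{that is,}\qquad a\ge\theta e^{x}. \tag{3}$$

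Take $s=(1-e^{-x})/\theta\ge0$, so that $1+sa\ge e^x$ by (3). For the step $\alpha=s/(1+s)$, identity (1) and Proposition 1 give

$$
\begin{aligned}
F\Big(\frac{y+sv}{1+s}\Big)-F(y)&=\theta\ln(1+s)+f(u+sw)-f(u)\\
&\le\theta s-\ln(1+sa)\\
&\le1-e^{-x}-x.
\end{aligned}
$$

Finally, $1-e^{-x}\le2x/(2+x)$, which is a rearrangement of $\tanh(x/2)\le x/2$. The last line is thus at most $-x^2/(2+x)=-\psi(\delta)$. ∎

The step in this proof depends on the unknown gap. The algorithm does not need to know it, since the line search does at least as well.

## 4 Iteration Complexity of Randomized FW

### 4.1 Convergence Rate

If $\varepsilon\ge\delta_0$, every iterate is already $\varepsilon$-suboptimal. From now on, let $0<\varepsilon<\delta_0$ and

$$H(\varepsilon)=\int_\varepsilon^{\delta_0}\frac{dx}{\psi(x)}=\theta\ln\frac{\delta_0}{\varepsilon}+2\theta^2\Big(\frac1\varepsilon-\frac1{\delta_0}\Big).$$

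**Theorem 3.** *Algorithm 1 satisfies*

$$\mathbb E[F(y_T)]-\min_{y\in\mathcal Y}F(y)\le\varepsilon\qquad\text{for every integer } T\ge\rho H(\varepsilon).$$

*Moreover, if $\beta\in(0,1)$ and $T\ge2\rho\,(H(\varepsilon)+\ln(1/\beta))$, then $\delta_T\le\varepsilon$ with probability at least $1-\beta$.*

We have $1/\psi(x)=\theta/x+2\theta^2/x^2$, and $\theta/x\le\theta^2/x^2$ for $x\le1$. Hence

$$H(\varepsilon)\le\theta\ln_+\delta_0+3\theta^2\Big(\frac1\varepsilon-\frac1{\delta_0}\Big). \tag{4}$$

So $O(\max\{1,\widetilde N/R\}\,\varepsilon^{-1})$ iterations suffice, which is the main theorem of [7].

In the ranking application, each $K$-subset $S$ of the $N$ items has a feature matrix $A_S$ with $d$ rows. The design maximizes $g(\pi)=\ln\det V_\pi$ over distributions $\pi$ on these subsets, where $V_\pi=\sum_S\pi(S)A_SA_S^\top$. Without regularization, `DopeWolfe` is Algorithm 1 applied to $-g$, except that its line search returns a point of $[0,1)$ within $\alpha_{\rm tol}$ of an exact minimizer.

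**Corollary 4.** *Let $V_{\pi_0}$ have full rank, and take $\theta=d$ and $\widetilde N=\binom NK$. Fix an integer $T>\rho H(\varepsilon)$. For all small enough $\alpha_{\rm tol}$, unregularized `DopeWolfe` satisfies $\max_\pi g(\pi)-\mathbb E[g(\pi_T)]\le\varepsilon$.*

### 4.2 Explicit Constants and a Lower Bound

Theorem 7 of [7] asserts that $\mathbb E[\delta_T]\le\varepsilon$ for

$$T=\Big\lceil5.3\rho(\delta_0+\theta)\ln_+(10.6\rho\delta_0)\Big\rceil+\Big\lceil12\rho\theta^2\Big(\frac1\varepsilon-\max\Big\{\frac1{\delta_0},\,10.6\rho\Big\}\Big)_+\Big\rceil. \tag{5}$$

**Corollary 5.** *If $10.6\rho$ is deleted from the maximum in (5), then $T>\rho H(\varepsilon)$, and so $\mathbb E[\delta_T]\le\varepsilon$. The same holds for (5) as printed whenever $\varepsilon\le1/(15\rho)$.*

*Proof.* We compare (5) with $\rho$ times the right side of (4). The first term of (5) is at least $\rho\theta\ln_+\delta_0$. If the maximum equals $1/\delta_0$, or is replaced by it, the claim follows from $12>3$. In the remaining case, $\varepsilon\le1/(15\rho)$ gives $12(1/\varepsilon-10.6\rho)\ge3.52/\varepsilon>3/\varepsilon$. ∎

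Some restriction on (5) is necessary, as the next result shows.

**Proposition 6.** *For every $\widetilde N\ge3$ and $R\ge1$, there is an instance with $\theta=2$ and $\delta_0=\ln2$ on which Algorithm 1 satisfies*

$$\mathbb E[\delta_T]\ge\frac1{2+T/\rho}\qquad\text{for all }T\ge0.$$

This instance needs at least $\rho(1/\varepsilon-2)$ iterations, so Theorem 3 has the right order in $\rho$ and $\varepsilon$. Now take $\widetilde N=10$, $R=1$ and $\varepsilon=1/(10.6\rho)=1/106$. Formula (5) gives $T=614$, whereas $\mathbb E[\delta_{614}]\ge1/63.4>\varepsilon$. Thus (5) is false as a claim about all $\varepsilon$, and the constant $15$ in Corollary 5 cannot be lowered to $10.6$.

## 5 Conclusions

Splitting an FW step into an addition and a rescaling gives a descent bound that is global and convex in the gap. The randomized rate then follows from Jensen's inequality and one integral.

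Two questions remain. Our lower bound has $\theta=2$, so it does not determine the joint dependence on $\rho$ and $\theta$. Also, our proof uses homogeneity of the whole objective, and we have not extended it to the composite problems of [10].

## Appendix A: Related Work

**Earlier proofs.** Zhao and Freund [10] analyze deterministic FW for an LHSCB plus a convex term. Let $G=\langle\nabla F(y),y-v\rangle$. In our setting, their argument has four stages:

1. Import the self-concordant upper model, which is valid inside the Dikin ellipsoid.
2. Bound the local Hessian norm of $\mathcal A(v-y)$ by $G+\theta$, using further facts from [5].
3. Minimize the model over $[0,1]$ and estimate the decrease numerically, as $1/10.6$ when $G>\theta$ and $G^2/(12\theta^2)$ otherwise.
4. Count the iterations in the two regimes separately.

Thekumparampil et al. [7] insert the sampling probability into the model and refer to [10] for the remainder. The regime is then random, so passing to expectations needs an additional argument. Our proof has no local model, no clipped step and no regimes. The one consequence of self-concordance that it needs is also used in stage 2, and it is proved here within Proposition 1.

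Shinde et al. [6] extend the two-regime analysis to inexact oracles that may fail at random, and obtain high-probability bounds. Dvurechensky et al. [2] and Carderera et al. [1] do not assume homogeneity, and their rates depend on further constants of the instance.

**Sources of the ingredients.** Khachiyan [4] treats rank-one D-optimal design by combining a determinant identity with a logarithmic bound on the gap. Proposition 1 is an equality in his case, and Proposition 2 carries his plan over to every LHSCB. The inequality $\sqrt{\phi''}\le-\phi'$ is due to Nesterov and Nemirovskii [5, Section 2.3], and Proposition 1 is its integrated form. Inequality (3) is classical in optimal design; for general logarithmically homogeneous functions, see [9, Theorem 3.1(v)]. Counting progress only when the sample contains a best element comes from Kerdreux et al. [3], who also suggested that the resulting factor $\rho$ is tight. Comparing a recursion with an integral is standard. Our lower bound is an exactly solvable case of the zigzagging described by Wolfe [8].

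## Appendix B: Proofs of the Convergence Rates

### B.1 Proof of Theorem 3

Before $\mathcal R_t$ is drawn, fix a minimizer of $\langle\nabla F(y_t),\cdot\rangle$ over $\mathcal V$. Call iteration $t$ a *hit* if $\mathcal R_t$ contains it. Given the past, a hit has probability $1/\rho$. On a hit, $v_t$ is also a minimizer over $\mathcal V$, so Proposition 2 gives $\delta_{t+1}\le\delta_t-\psi(\delta_t)$. In any case, $\delta_{t+1}\le\delta_t$.

Let $\mu_t=\mathbb E[\delta_t]$. The function $\psi(x)=x/\theta-2+4\theta/(x+2\theta)$ is convex on $[0,\infty)$, so Jensen's inequality gives

$$\mu_t-\mu_{t+1}\ge\mathbb E[\psi(\delta_t)]/\rho\ge\psi(\mu_t)/\rho.$$

Suppose that $\mu_T>\varepsilon$. Since $1/\psi$ is positive and decreasing on $(0,\infty)$,

$$H(\varepsilon)>\sum_{t=0}^{T-1}\int_{\mu_{t+1}}^{\mu_t}\frac{dx}{\psi(x)}\ge\sum_{t=0}^{T-1}\frac{\mu_t-\mu_{t+1}}{\psi(\mu_t)}\ge\frac T\rho. \tag{6}$$

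This proves the bound in expectation.

For the bound in probability, let $Z$ count the hits in the first $T$ iterations, so that $Z\sim\mathrm{Binomial}(T,1/\rho)$. If $\delta_T>\varepsilon$, the computation (6) with $\delta_t$ in place of $\mu_t$ gives $H(\varepsilon)>Z$. By Markov's inequality,

$$\mathbb P(\delta_T>\varepsilon)\le e^{H(\varepsilon)}\,\mathbb E[e^{-Z}]=e^{H(\varepsilon)}\Big(1-\frac{1-e^{-1}}\rho\Big)^T\le e^{H(\varepsilon)-T/(2\rho)}\le\beta.\qquad∎$$

### B.2 Proof of Corollary 4

Let $\mathcal V$ be the set of point masses, let $\mathcal A\pi=V_\pi$, and let $f=-\ln\det$ on the positive semidefinite cone. This $f$ is a barrier and satisfies (1) with $\theta=d$. Its second and third derivatives at $U$ in direction $W$ are $\sum_i\lambda_i^2$ and $-2\sum_i\lambda_i^3$, where $\lambda_i$ are the eigenvalues of $U^{-1/2}WU^{-1/2}$. So $f$ is convex and satisfies (2). Theorem 3 therefore applies when the line search is exact.

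Suppose that the claim fails along a sequence of tolerances tending to $0$. There are finitely many sample sequences $(\mathcal R_0,\dots,\mathcal R_{T-1})$. Pass to a subsequence of tolerances along which, for every sample sequence and every $t<T$, the choice $v_t$ is constant and $\alpha_t$ converges. The iterates then converge too.

By induction on $t$, the limits form a run of Algorithm 1. Indeed, if $F$ is finite at the limiting $y_t$, continuity of $\nabla F$ there shows that $v_t$ satisfies line 2. The exact line-search minimizers have the same limit as $\alpha_t$, so continuity of $F$ shows that this limit satisfies line 3. In particular, $F$ is finite at the limiting $y_{t+1}$.

The limiting run has $\mathbb E[\delta_T]\ge\varepsilon$. But $H$ is continuous, so $T\ge\rho H(\varepsilon')$ for some $\varepsilon'<\varepsilon$. This contradicts Theorem 3. ∎

### B.3 Proof of Proposition 6

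Let $\mathcal V=\{\mathbf e_1,\dots,\mathbf e_{\widetilde N}\}$ be the standard basis, let $\mathcal A$ keep the first two coordinates, and let $f(u)=-\ln u_1-\ln u_2$ on $\mathcal K=\mathbb R_+^2$. Then $\theta=2$ and $\min F=\ln4$. Start from $y_0=(\frac12,\frac14,\frac14,0,\dots,0)$.

Say that $y$ is at *level* $k$ if $\mathcal Ay$ equals $(\frac12,b_k)$ or $(b_k,\frac12)$, where $b_k=\frac{k+1}{2(k+2)}$. Thus $y_0$ is at level $0$, and the gap at level $k$ is $\ln\frac{k+2}{k+1}\ge\frac1{k+2}$.

By symmetry, consider $\mathcal Ay=(\frac12,b_k)$. The slope $\langle\nabla F(y),\mathbf e_i-y\rangle$ equals $0$ for $i=1$, equals $2-1/b_k<0$ for $i=2$, and equals $2$ for $i\ge3$.

- If $\mathbf e_2$ is not sampled, $F$ has nonnegative initial slope along the selected segment. It is strictly convex there, so the iterate does not move.
- If $\mathbf e_2$ is sampled, it is selected. With $c=1-\alpha$, the line search maximizes $\frac c2\,(1-c(1-b_k))$, which gives $c=\frac1{2(1-b_k)}\in(0,1)$. The new image is $(\frac c2,\frac12)=(b_{k+1},\frac12)$.

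So the level after $T$ iterations is $Z\sim\mathrm{Binomial}(T,1/\rho)$. By Jensen's inequality,

$$\mathbb E[\delta_T]\ge\mathbb E\Big[\frac1{Z+2}\Big]\ge\frac1{2+T/\rho}.\qquad∎$$
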